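\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}
\begin{frontmatter}

\title{Opinion Dynamics in Multiplex Networks with Intermittent Layers: Exact Conditions for Consensus under All Activation Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study opinion dynamics on a directed multiplex network in which one layer is always active and the others follow a schedule. No self-loops, aperiodicity or reciprocity are assumed. For two layers, we show that consensus is reached under every schedule with bounded gaps if and only if an explicit graph, with no more nodes than there are agents, has a directed spanning tree. This condition is strictly weaker than the one under which Talebi, Boroujeni and Razi proved consensus for activation at even times. It can be tested in polynomial time, whereas the corresponding criterion for three layers is coNP-complete. For two layers we also determine an exponent $\Gamma\in[0,\infty]$ that governs rare activation. It is finite exactly when the condition above holds, and zero exactly when any infinite set of activation times gives consensus. If it is finite, the spectral gap for activation period $k$ is $e^{-\Gamma k+O(\log k)}$, along the multiples $k$ of the periods of the first layer. If $0<\Gamma<\infty$ and the $\ell$th gap is $\beta\log\ell$ rounded up to such a multiple, the threshold for consensus from every starting time is $\beta=1/\Gamma$.
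\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Introduction}

People hear from some of their contacts every day and from others only now and then. A multiplex network describes this by placing the same agents on several layers, each with its own links and its own times of activity. An agent who plays the coordination game of \cite{GS} against its active neighbors adopts a weighted average of their opinions. The basic question is whether these updates lead to a consensus.

Talebi, Boroujeni and Razi \cite{TBR} studied two directed layers, the first always active and the second active at even times, with agents who may ignore their own opinions. They showed that a spanning tree in the union of the layers is not enough, and they proved consensus under a stronger condition, restated below as Assumption~\ref{as:tbr}. Their experiments found many networks that violate this condition and still reach a consensus. They also proposed the extension to more layers.

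In this paper we find exact conditions and allow arbitrary schedules. The tool is a graph on the \emph{phases} of layer 1, which are the rotating parts of its communication classes. Our main result is Proposition~\ref{prop:main}. For two layers it states that
\begin{quote}
consensus is reached under every schedule with bounded gaps if and only if the phase graph contains a directed spanning tree.
\end{quote}
Assumption~\ref{as:tbr} implies this condition and is strictly stronger. The hypothesis of \cite{TBR} is therefore weakened, the conclusion is extended from one schedule to all bounded ones, and no further weakening is possible. The criterion extends to any number of layers. It can be tested in polynomial time for two layers and is coNP-complete for three. For a single given schedule, we characterize uniform consensus, which for the schedule of \cite{TBR} is the same as consensus.

We then turn to speed. For $n$ agents and gaps at most $\tau$, the criterion forces a strict contraction within $O(n^2+n\tau)$ steps, and this order is optimal. For two layers, an explicit exponent $\Gamma$ divides the networks into three types: those that tolerate arbitrary gaps, those that tolerate slowly growing logarithmic gaps but not arbitrary ones, and those that fail under a periodic schedule.

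After a review of related work, Section~\ref{sec:model} sets up the model and the phases. Section~\ref{sec:conv} proves the consensus criteria, Section~\ref{sec:rate} treats the convergence rate, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

When all agents have self-loops and the weights are bounded below, uniform consensus is characterized by spanning trees in unions of graphs over bounded time windows \cite{Moreau,RB}. The underlying argument, in which one of two sets of agents must grow, appears in many forms (see also \cite{CFN}), and we use it too. Slowly growing intervals between communications are treated in \cite{Lorenz}, again with self-loops. Without self-loops, deciding consensus under arbitrary switching is NP-hard already for two matrices \cite{BO}.

The closest general result is due to Nowak \cite{Nowak}, who replaces self-loops by an aperiodic subgraph that is present at all times. His conditions are sufficient ones. They ask either that this subgraph be rooted, or that it cover the agents by clusters in which only the cluster leader listens to outsiders. Our layer 1 is an arbitrary directed graph, and its periodic classes account for the difference between two and three layers. Following a periodic class in a moving frame is related to the rotational transformation of Touri and Nedi\'c \cite{TN}.

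For multiplex networks, Talebi \cite{Talebi} considers a closely related model with bidirectional layers and any activation period $k$. He proves consensus under connectivity and odd-cycle hypotheses, and shows that the consensus time generically grows linearly in $k$ when layer 1 is disconnected. Shiu and Naghizadeh \cite{SN} study merged and alternating undirected layers, and obtain consensus in the alternating case when the product over one period is primitive. For one fixed period, consensus can always be decided by inspecting that product. Our criteria cover infinitely many schedules at once.

Several techniques are borrowed. The hardness proof uses the encoding of truth assignments by residues due to Stockmeyer and Meyer \cite{SM}. Describing eigenvalues near one by cheapest forests is an idea of Wentzell \cite{Wentzell,FW}, and the logarithmic threshold parallels the theory of simulated annealing \cite{Hajek,Tsitsiklis}.

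\section{Model and Preliminaries}\label{sec:model}

\subsection{The multiplex network}

There are $n\ge2$ agents, forming the set $\cV$, and $m\ge2$ layers. Layer $\alpha$ is given by a row stochastic matrix $\cA_\alpha$. It has a link $(j,i)$, and $j$ is a \emph{neighbor} of $i$ in it, when $[\cA_\alpha]_{ij}>0$. The equal-neighbor weights of \cite{TBR} are a special case. As there, an agent with no neighbor in layer 1 is given a self-loop, and an agent with no neighbor in another layer keeps its row of $\cA_1$. A \emph{leader} is an agent whose only neighbor in every layer is itself.

A directed graph is \emph{rooted} if it contains a directed spanning tree. A \emph{source set} is a nonempty set of nodes that no link enters from outside. A finite graph is rooted if and only if any two source sets intersect.

A \emph{class} is a strongly connected component of layer 1. It is \emph{closed} if it is a source set of layer 1. A class and its agents are \emph{cyclic} if it contains a cycle, and a self-loop counts as a cycle. Closed classes are cyclic. The \emph{period} $p_K$ of a cyclic class $K$ is the greatest common divisor of its cycle lengths, and $K$ is \emph{aperiodic} if $p_K=1$. We write $L$ for the least common multiple of all periods.

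The hypothesis of \cite{TBR}, which we need only for comparison, is the following.

\begin{assumption}[\cite{TBR}]\label{as:tbr}
There are two layers, every closed class is aperiodic, and the following graph $\tilde{\mathcal G}$ is rooted. It consists of layer 1 and all links $(f,i)$ such that $f$ lies in an aperiodic class and layer 1 has a path, possibly of length zero, from $f$ to a neighbor $j\ne i$ of $i$ in layer 2.
\end{assumption}

\subsection{The adjacency matrices}

Layer 1 is always active. A \emph{schedule} assigns to each layer $\alpha\ge2$ an infinite set $S_\alpha\subseteq\{1,2,\dots\}$ of times at which it is active. The matrix $A(t)$ is the mean of the matrices of the layers active at time $t$. Its positive entries are at least
\[
\gamma:=\frac1m\min\{[\cA_\alpha]_{ij}:[\cA_\alpha]_{ij}>0\}.
\]
A schedule is \emph{$\tau$-bounded} if every layer is active in any $\tau$ consecutive steps, and \emph{bounded} if this holds for some $\tau$.

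For $m=2$, let $s_1<s_2<\cdots$ be the activation times of layer 2. With $s_0=0$, the \emph{gaps} are $g_\ell=s_\ell-s_{\ell-1}$. The \emph{period-$k$ schedule} has all gaps equal to $k$. The schedule of \cite{TBR} is the case $k=2$.

\subsection{Agents' opinion dynamics}

At time $t$, agent $i$ chooses the opinion $y$ that minimizes $\sum_j[A(t)]_{ij}(y-x_j(t-1))^2$. Thus
\begin{equation}\label{eq:dyn}
\bx(t)=A(t)\bx(t-1),\qquad \bx(b)=\Phi(b,a)\bx(a),
\end{equation}
where $\Phi(b,a):=A(b)\cdots A(a+1)$.

Let $\osc(\bx)=\max_i x_i-\min_i x_i$. For a stochastic matrix $P$, let $d(P)$ be the maximum of $\osc(P\bx)$ over $\bx\in[0,1]^n$. The coefficient $d$ is submultiplicative and at most one. It is less than one exactly when $P$ is \emph{scrambling}, that is, when any two rows are positive in a common column. In that case $1-d(P)$ is at least the smallest positive entry of $P$ \cite{Seneta}. In particular,
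\begin{equation}\label{eq:scr}
d(\Phi(b,a))\le1-\gamma^{b-a}\quad\text{if $\Phi(b,a)$ is scrambling.}
\end{equation}

We say that \emph{consensus is reached} if $d(\Phi(t,0))\to0$. Equivalently, there is a probability vector $\pi$ such that $\bx(t)\to\bar\bx:=\one\pi^\top\bx(0)$ for every $\bx(0)$. If there is a leader, the common limit is its initial opinion. Consensus is \emph{uniform} if $\sup_a d(\Phi(a+t,a))\to0$.

A \emph{walk on $[a,b]$} is a sequence of agents $w_a,\dots,w_b$ in which each $(w_{t-1},w_t)$ is a link of a layer active at time $t$. We have $[\Phi(b,a)]_{vu}>0$ exactly when such a walk leads from $u$ to $v$. A \emph{base walk} uses only layer 1, and we allow it on any interval of integers.

\subsection{The phase graphs}

A cyclic class $K$ splits into parts $K_r$, indexed modulo $p_K$, such that every link of layer 1 inside $K$ goes from some $K_r$ to $K_{r+1}$. A \emph{phase} of $K$ is one of the $p_K$ sequences
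\[
F(t)=K_{r+t},\qquad t\in\mathbb Z.
\]
It is \emph{closed} if $K$ is closed. There are at most $n$ phases in all. At each time, each cyclic agent lies in exactly one phase, and a base walk inside $K$ stays in its phase.

A walk \emph{visits} $F$ if $w_t\in F(t)$ for some $t$. We use the following notation.
\begin{itemize}
\item $F^+(t)$ is the set of agents $w_t$ on base walks that visit $F$ at or before time $t$.
\item $F^-(t)$ is the set of agents $w_t$ on base walks that visit $F$ at or after time $t$.
\item $E\preceq F$ means that some base walk starts in $E$ and ends in $F$.
\end{itemize}
The sets $F^\pm(t)$ are periodic in $t$ with period $p_K$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $F$ be a phase of $K$ and put $\omega_F:=\lfloor|K|^2/p_K\rfloor$. If $t'-t\ge\omega_F$, a base walk on $[t,t']$ leads from any agent of $F(t)$ to any agent of $F(t')$. Moreover, $\sum_F\omega_F\le n^2$.
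\item[(b)] For every $t$, every agent lies in $E^+(t)$ for some closed phase $E$. If $F$ is closed, then $F^-(t)=F(t)$.
\item[(c)] Any $n$ consecutive agents of a base walk include a cyclic one.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows the argument of \cite{DM}. Take a smallest part $K_r$, a cycle of length $g\le|K|$ in $K$, and an agent $z\in K_r$ on this cycle. Any agent of $K$ reaches $z$ in less than $|K|$ steps. The base walks of length $p_K$ define a primitive graph on $K_r$. Hence those of length $g$ define a strongly connected graph on $K_r$, and it has a loop at $z$. So $z$ reaches all of $K_r$ in exactly $g(|K_r|-1)\le|K|^2/p_K-|K|$ steps. From then on, each step reaches all of the next part. The sum of the $\omega_F$ is at most $\sum_K|K|^2\le n^2$.

Part (b) holds because every agent can be reached in layer 1 from a closed class, and no link of layer 1 enters a closed class. For (c), a base walk cannot repeat a non-cyclic agent, and there are fewer than $n$ such agents.
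\end{proof}

We define two kinds of graphs whose nodes are the phases.
\begin{itemize}
\item For $\alpha\ge2$ and $s\in\mathbb Z$, the graph $\cH_\alpha(s)$ has a link $(E,F)$ if layer 1 or layer $\alpha$ has a link from $E^+(s-1)$ to $F^-(s)$. It does not depend on the schedule.
\item For a given schedule, the graph $\cH[a,b]$ has a link $(E,F)$ if a walk on $[a,b]$ leads from $E^+(a)$ to $F^-(b)$.
\end{itemize}
For two layers, we call $\cH:=\cH_2(0)$ the \emph{phase graph}. Its subgraph induced by the closed phases is denoted by $\cH^{\rm cl}$.

A base walk that starts or ends in a phase can be prolonged indefinitely inside that phase. This gives the first two of the following properties. The third follows from the definitions, with the shift $(\theta F)(t):=F(t+1)$.
\begin{enumerate}
\item[(P1)] If $E\preceq F$, then $(E,F)$ is a link of every $\cH_\alpha(s)$. In particular, these graphs have all self-loops.
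\item[(P2)] The graph $\cH[a,b]$ grows with the interval. It contains $\cH_\alpha(s)$ whenever $s\in S_\alpha\cap(a,b]$.
\item[(P3)] The graph $\cH_\alpha(s)$ depends only on $s$ modulo $L$. The shift $\theta$ is an isomorphism from $\cH_\alpha(s+1)$ to $\cH_\alpha(s)$ that preserves closed phases.
\end{enumerate}

\section{Convergence of the Opinion Profile}\label{sec:conv}

An agent without a self-loop forgets its own opinion, but a phase never loses an influence that has reached it. The next lemma uses this to relate the phase graphs to the products in \eqref{eq:dyn}. Put
\[
T(\tau):=9n^2+(2n+1)\tau .
\]

\begin{lemma}\label{lem:scr}
Fix a schedule, times $0\le a\le b$, and an integer $\tau\ge1$.
\begin{enumerate}
\item[(a)] If $\Phi(b,a)$ is scrambling, then $\cH[a,b]$ is rooted.
\item[(b)] If $b-a\ge T(\tau)$ and $\cH[c,c+\tau]$ is rooted for all $a\le c\le b-\tau$, then $\Phi(b,a)$ is scrambling.
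\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take two source sets of $\cH[a,b]$, a phase $F$ in the first and a phase $F'$ in the second. Choose $v\in F(b)$ and $v'\in F'(b)$. Rows $v$ and $v'$ are positive in a common column $u$. By Lemma~\ref{lem:basic}(b), $u\in E^+(a)$ for some phase $E$. Then $E$ has links to $F$ and to $F'$, so it lies in both source sets.

(b) Suppose that rows $i$ and $i'$ of $\Phi(b,a)$ have disjoint supports. Let $X(a)$ be the support of row $i$, and let $Y(a)$ be its complement. For $t>a$, let $X(t)$ and $Y(t)$ be the sets of agents reached from $X(a)$ and $Y(a)$ by walks on $[a,t]$. Every agent has a neighbor, so $X(t)\cup Y(t)=\cV$, and a set that equals $\cV$ remains equal to $\cV$. Since $i'\notin X(b)$ and $i\notin Y(b)$,
\begin{equation}\label{eq:proper}
X(t)\ne\cV\quad\text{and}\quad Y(t)\ne\cV\qquad(a\le t\le b).
\end{equation}
Let $t_F$ be the first $t\ge a$ with $X(t)\cap F(t)\ne\emptyset$, or $\infty$ if there is none. Put $\cX(t)=\{F:t_F\le t\}$. By Lemma~\ref{lem:basic}(a),
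\begin{equation}\label{eq:full}
F(t)\subseteq X(t)\qquad\text{for }t\ge t_F+\omega_F .
\end{equation}

\emph{Step 1: spreading along layer 1.} Let $E$ and $F$ be phases of different classes $K$ and $K'$, with periods $p$ and $q$. Write $E\lessdot F$ if some base walk from $E$ to $F$ has no cyclic agent in its interior. Such a walk has length at most $n$. Cutting a base walk at its cyclic agents shows that a set of phases closed under $\lessdot$ is closed under $\preceq$.

Shift a walk that witnesses $E\lessdot F$ by multiples of $p$ in time. Its start stays in $E$, and its end runs through the orbit of $F$ under $\theta^p$. Hence $E\lessdot F'$ for every $F'$ in this orbit. Shifts by multiples of $\lcm(p,q)$ preserve both ends, so \eqref{eq:full} gives
\begin{equation}\label{eq:spread}
t_F\le t_E+\omega_E+\lcm(p,q)+n\qquad\text{if }E\lessdot F.
\end{equation}

The phases of $K'$ form $\gcd(p,q)$ orbits under $\theta^p$. For each pair $(K,K')$ and each such orbit, consider the phases $E$ of $K$ with $t_E<\infty$ and $E\lessdot F$ for the phases $F$ of the orbit. If there are any, charge the amount $\lcm(p,q)$ to one of them with the least $t_E$. Let $\chi_E$ be the total charge of $E$. Then
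\[
\sum_E\chi_E\le\sum_{K,K'}p_Kp_{K'}\le n^2 .
\]
To each $E$ with $t_E<\infty$, attach the interval
\[
J_E=[\,t_E-n,\ t_E+\omega_E+\chi_E+n\,].
\]
Together these intervals contain at most $4n^2+n$ integers.

\emph{Step 2: windows in which nothing changes.} Let $[c,c+\tau]\subseteq[a,b]$ meet none of the $J_E$. We claim that the complement of $\cX(c)$ is a source set of $\cH[c,c+\tau]$. By the choice of the window,
\begin{align}
t_E+\omega_E+\chi_E+n&<c&&\text{for }E\in\cX(c),\label{eq:old}\\
t_F&>c+\tau+n&&\text{for }F\notin\cX(c).\label{eq:new}
\end{align}

First, let $E\in\cX(c)$ and $E\lessdot F$. The phase $E'$ of the class of $E$ that was charged for the orbit of $F$ has $t_{E'}\le t_E\le c$. Applying \eqref{eq:spread} and \eqref{eq:old} to $E'$ gives $t_F<c$. Thus $\cX(c)$ is closed under $\lessdot$, and hence under $\preceq$.

Second, let $E\in\cX(c)$ and $u\in E^+(c)$. Take a base walk from $E$ that ends in $u$ at time $c$. By Lemma~\ref{lem:basic}(c), its last cyclic agent occurs at a time $t>c-n$, in a phase $E'\succeq E$. We have $E'\in\cX(c)$, so this agent lies in $X(t)$ by \eqref{eq:full} and \eqref{eq:old}. Therefore $E^+(c)\subseteq X(c)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:proper}, some phase lies outside $\cX(c)$.

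Third, let $(E,F)$ be a link of $\cH[c,c+\tau]$ with $E\in\cX(c)$. By the second point, $X(c+\tau)$ contains an agent $v\in F^-(c+\tau)$. On a base walk from $v$ to $F$, the first cyclic agent occurs before time $c+\tau+n$, in a phase $F'\preceq F$. By \eqref{eq:new}, $F'\in\cX(c)$, and so $F\in\cX(c)$. This proves the claim.

\emph{Step 3: counting.} Carry out the same construction for $Y$, obtaining sets $\cY(t)$. The two families consist of at most $2n$ intervals, with at most $8n^2+2n\le9n^2$ integers. Removing them from $[a,b]$ leaves more than $(2n+1)\tau$ integers in at most $2n+1$ runs. Some run therefore contains a window $[c,c+\tau]$. By Step 2, the complements of $\cX(c)$ and $\cY(c)$ are source sets of $\cH[c,c+\tau]$. They are disjoint because $X(c)\cup Y(c)=\cV$. This contradicts the hypothesis.
\end{proof}

\begin{Proposition}\label{prop:one}
A schedule gives uniform consensus if and only if there is a $\tau$ such that $\cH[c,c+\tau]$ is rooted for all $c\ge0$. A periodic schedule gives consensus if and only if $\cH[0,b]$ is rooted for some $b$, and the consensus is then uniform.
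\end{Proposition}

\begin{proof}
Both conditions are necessary by Lemma~\ref{lem:scr}(a). The first is sufficient by Lemma~\ref{lem:scr}(b) and \eqref{eq:scr}. If the schedule has period $k$, every window of length $b+k$ contains an interval $[\ell k,\ell k+b]$. The graph of this interval is isomorphic to $\cH[0,b]$ under $\theta^{\ell k}$. By (P2), the second condition implies the first.
\end{proof}

The main result removes the schedule from the criterion.

\begin{Proposition}\label{prop:main}
\begin{enumerate}
\item[(a)] Consensus is reached under every bounded schedule if and only if
\begin{equation}\label{eq:crit}
\cH_2(\sigma_2)\cup\dots\cup\cH_m(\sigma_m)\quad\text{is rooted for all }\sigma_2,\dots,\sigma_m\in\mathbb Z .
\end{equation}
\item[(b)] For two layers, \eqref{eq:crit} holds if and only if the phase graph $\cH$ is rooted.
\item[(c)] For two layers, suppose that $k\ge n$ or that all agents are cyclic. Then the period-$k$ schedule gives consensus if and only if $\bigcup_{\ell}\cH_2(\ell k)$ is rooted. If in addition $L$ divides $k$, this union is $\cH$.
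\end{enumerate}
\end{Proposition}

\begin{proof}
Under \eqref{eq:crit} and a $\tau$-bounded schedule, every $\cH[c,c+\tau]$ is rooted by (P2), and Proposition~\ref{prop:one} applies. In (c), the union is contained in $\cH[0,kL]$, so its rootedness is sufficient too. Part (b) and the last sentence of (c) follow from (P3).

For necessity, consider a schedule in which distinct activation times are at least $n$ apart, or any schedule if all agents are cyclic. Let $\cH^*$ be the union of the graphs $\cH_\alpha(s)$ over all $\alpha\ge2$ and $s\in S_\alpha$. We show that every link $(E,F)$ of $\cH[0,b]$ corresponds to a path in $\cH^*$.

Prolong the walk that defines the link by base walks, so that it starts in $E$ and ends in $F$. Cut it at all its cyclic agents. Each piece has at most one step outside layer 1. This is clear if all agents are cyclic. Otherwise, two successive such steps enclose a base walk with at least $n$ agents, and one of these is cyclic by Lemma~\ref{lem:basic}(c). By (P1) and the definition of $\cH_\alpha(s)$, each piece gives a link of $\cH^*$ between the phases of its ends.

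Consequently, if $\cH^*$ is not rooted, no $\cH[0,b]$ is rooted. Lemma~\ref{lem:scr}(a) then gives $d(\Phi(b,0))=1$ for all $b$. This proves (c).

For (a), suppose that \eqref{eq:crit} fails at $\sigma_2,\dots,\sigma_m$. Activate layers $2,\dots,m$ in turn, periodically and at least $n$ steps apart, with layer $\alpha$ active only at times congruent to $\sigma_\alpha$ modulo $L$. This schedule is bounded, and its graph $\cH^*$ is the union in \eqref{eq:crit}.
\end{proof}

We next compare the criterion with that of \cite{TBR}.

\begin{Proposition}\label{prop:compare}
Assumption~\ref{as:tbr} implies that $\cH$ is rooted. The converse holds for two layers with $L=1$, and fails in general.
\end{Proposition}

\begin{proof}
Let $r$ be a root of $\tilde{\mathcal G}$, and fix a phase $R$ with $r\in R^+(0)$. We show that every source set $\mathcal P$ of $\cH$ contains $R$. Let $Z$ be the set of agents that lie in $\bigcup_{F\in\mathcal P}F^-(t)$ for every $t$.

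By Lemma~\ref{lem:basic}(b) and (P1), $\mathcal P$ contains a closed phase. Its class is aperiodic and hence contained in $Z$. No link of layer 1 enters $Z$ from outside. Now let $(f,i)$ be an added link of $\tilde{\mathcal G}$ with $i\in Z$, and let $j$ be the neighbor of $i$ in its definition. The class of $f$ has a single phase $E$, so $j\in E^+(-1)$. Also $i\in F^-(0)$ for some $F\in\mathcal P$. Thus $(E,F)$ is a link of $\cH$, which gives $E\in\mathcal P$ and $f\in Z$. Hence $Z$ is a source set of $\tilde{\mathcal G}$ and contains $r$. It follows that $R\preceq F$ for some $F\in\mathcal P$, and so $R\in\mathcal P$.

If $L=1$, the phases are the cyclic classes. Each link of $\cH$ then yields a path in $\tilde{\mathcal G}$ between the corresponding classes, and every agent can be reached from a cyclic class. This gives the converse. Section~\ref{sec:ex} has a four-agent network for which $\cH$ is rooted and Assumption~\ref{as:tbr} fails.
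\end{proof}

With two layers, a shift of the activation time only relabels the phases. With three, the relative shift of two intermittent layers matters, and it can encode a satisfiability problem.

\begin{Proposition}\label{prop:hard}
Given the graphs of the layers, deciding whether consensus is reached under every bounded schedule takes polynomial time for $m=2$. It is coNP-complete for every $m\ge3$, even when $\cA_1$ is a permutation matrix and there is a leader.
\end{Proposition}

\begin{proof}
The sets $F^\pm(t)$ of a phase of $K$ are found by a graph search on $\cV\times\mathbb Z/p_K\mathbb Z$. So $\cH_\alpha(s)$ can be computed in polynomial time from the binary expansion of $s$. This settles $m=2$. It also gives membership in coNP, since a failure of \eqref{eq:crit} is certified by integers $0\le\sigma_\alpha<L\le n!$.

For hardness it suffices to take $m=3$, because further layers can copy layer 1. Let $\psi$ be a 3-CNF formula, and assign the first primes to its variables. As in \cite{SM}, an integer $z$ encodes the assignment in which a variable is true when its prime divides $z$. By the Chinese remainder theorem, every assignment is encoded. For a clause $Q$, let $p_Q$ be the product of the primes of its variables. Let $R_Q$ be the set of residues modulo $p_Q$ that falsify $Q$.

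The agents are $r$, $q$, and the pairs $(Q,z)$ with $z\in\mathbb Z/p_Q\mathbb Z$. Their number is polynomial in the size of $\psi$. The layers are as follows.
\begin{itemize}
\item Layer 1 has self-loops at $r$ and $q$, and links from $(Q,z)$ to $(Q,z+1)$.
\item Layer 2 is layer 1 together with links from $r$ to every $(Q,0)$, and from $q$ to every $(Q,z)$.
\item Layer 3 is layer 1 together with links from $(Q,z)$ to $q$ for $z\in R_Q$.
\end{itemize}
All classes are closed, so $F^\pm=F$. Consider $\cH_2(\sigma_2)\cup\cH_3(\sigma_3)$, and identify $r$ and $q$ with their phases. Only the leader $r$ can be a root. Since $q$ has links to all phases of the cycles, $r$ is a root exactly when it reaches $q$.

Apart from its loop, $r$ has one link for each clause $Q$, to the phase that occupies $(Q,0)$ at time $\sigma_2$. This phase has no links to other phases of the cycles. It has a link to $q$ exactly when $\sigma_3-1-\sigma_2\in R_Q$. So the union is rooted if and only if $\sigma_3-1-\sigma_2$ falsifies some clause. Hence \eqref{eq:crit} holds if and only if $\psi$ is unsatisfiable.
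\end{proof}

\section{Convergence Rate}\label{sec:rate}

\subsection{Bounded gaps}

\begin{Proposition}\label{prop:bound}
If \eqref{eq:crit} holds and the schedule is $\tau$-bounded, then any $T=T(\tau)$ consecutive matrices have a scrambling product, and
\[
\|\bx(t)-\bar\bx\|_\infty\le(1-\gamma^T)^{\lfloor t/T\rfloor}\osc(\bx(0)).
\]
\end{Proposition}

\begin{proof}
Combine (P2), Lemma~\ref{lem:scr}(b) and \eqref{eq:scr}. The consensus value lies between the smallest and the largest entry of $\bx(t)$.
\end{proof}

The order $n^2+n\tau$ of $T$ is optimal. If all layers equal the Wielandt digraph, a scrambling product needs $\lceil((n-1)^2+1)/2\rceil$ factors \cite{AK}. If $\cA_1=I$ and layer 2 is a directed path that starts at a leader, the period-$\tau$ schedule needs $(n-1)\tau$ factors.

\subsection{Long periods}

From now on there are two layers. The product over one period of the period-$k$ schedule is
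\[
C_k:=M\cA_1^{k-1},\qquad M:=\tfrac12(\cA_1+\cA_2).
\]
As in \cite{TBR}, $\lambda_2(C_k)$ is the largest modulus of an eigenvalue after one copy of the eigenvalue one is removed. Throughout, $k$ tends to infinity \emph{through the multiples of $L$}, and implied constants depend on the network.

For a phase $F$ of $K$, let $\rho_K$ be the spectral radius of the principal submatrix $B_K$ of $\cA_1$ on $K$, and put $\kappa_F:=-\log\rho_K$. This number measures how fast an influence stored in $F$ fades. It is finite, and it is zero exactly when $F$ is closed. With $\min\emptyset=\infty$, define the \emph{costs}
\[
\kappa_{ij}:=\min\{\kappa_F:\ j\in F^-(0),\ [M]_{iu}>0\text{ for some }u\in F^+(-1)\}.
\]

A \emph{forest} consists of a nonempty set of roots and a choice of a parent $f(i)\in\cV$ for every other agent $i$, without cycles. Its cost is $\sum_i\kappa_{if(i)}$. Let $W_1$ and $W_2$ be the least costs of forests with one and with two roots, and set
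\[
\Gamma:=W_1-W_2\quad\text{if }W_1<\infty,\qquad\Gamma:=\infty\quad\text{otherwise.}
\]

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] There is a constant $\varepsilon>0$ such that, for all large $k$,
\[
\varepsilon e^{-k\kappa_{ij}}\le[C_k]_{ij}\le k^{O(1)}e^{-k\kappa_{ij}} .
\]
\item[(b)] We have $\Gamma\ge0$. Moreover, $\Gamma<\infty$ if and only if $\cH$ is rooted, and $\Gamma=0$ if and only if $\cH^{\rm cl}$ is rooted.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $[C_k]_{ij}=\sum_u[M]_{iu}[\cA_1^{k-1}]_{uj}$. The last factor is the total weight of the base walks on $[0,k-1]$ from $j$ to $u$. By the Perron--Frobenius theorem, the entries of $B_K^N$ are $O(\rho_K^N)$. For large $N$, those that lead from $F(t)$ to $F(t+N)$, where $F$ is a phase of $K$, are also at least a positive constant times $\rho_K^N$.

Let $[M]_{iu}>0$. Every phase $F$ visited by one of the walks above has $j\in F^-(0)$ and $u\in F^+(k-1)=F^+(-1)$. Hence $\kappa_F\ge\kappa_{ij}$. The walk never returns to a class it has left, so it makes at least $k-n$ steps inside cyclic classes. There are $k^{O(1)}$ choices for its sequence of classes and its entry times, and each choice contributes $O(e^{-k\kappa_{ij}})$. This gives the upper bound, including the value zero when $\kappa_{ij}=\infty$.

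For the lower bound, take $F$ and $u$ that attain $\kappa_{ij}$. Fix a base walk from $j$ at time $0$ to $F$, and a base walk from $F$ to $u$ at time $-1$. Shift the second by $k$, and sum over all ways of joining the two inside $F$.

(b) Take either all phases or only the closed ones, and form a bipartite graph on these phases and the agents. It has a link from $j$ to $F$ if $j\in F^-(0)$, and a link from $F$ to $i$ if $[M]_{iu}>0$ for some $u\in F^+(-1)$. By Lemma~\ref{lem:basic}(b), every node has an entering link. Hence this graph is rooted if and only if its paths of length two form a rooted graph on either one of its sides.

On the side of the phases, these paths form $\cH$ or $\cH^{\rm cl}$. On the side of the agents, they are the pairs $(j,i)$ with $\kappa_{ij}<\infty$ or $\kappa_{ij}=0$, respectively. So $W_1<\infty$ exactly when $\cH$ is rooted, and $W_1=0$ exactly when $\cH^{\rm cl}$ is rooted. If $W_1=0$, then $W_2=0$. If $0<W_1<\infty$, deleting a link of positive cost from a cheapest tree shows that $W_2<W_1$.
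\end{proof}

We use three published facts about an $n\times n$ stochastic matrix $C$. Give a forest the weight $\prod_i[C]_{if(i)}$, and let $\varphi_r$ be the total weight of the forests with $r$ roots.
\begin{enumerate}
\item[(F1)] We have $\det(zI+I-C)=\sum_{r=1}^n\varphi_rz^r$ \cite{Chaiken,PT}.
\item[(F2)] Suppose that the forests with root set $\{r,r'\}$ have positive total weight. The probability that the Markov chain $C$, started at $i$, hits $r'$ before $r$ equals the fraction of this weight carried by the forests in which $i$ lies in the tree of $r'$ \cite{FW,PT}.
\item[(F3)] Every eigenvalue $\lambda$ of $C$ satisfies $|\operatorname{Im}\lambda|\le\cot(\pi/n)\operatorname{Re}(1-\lambda)$ \cite{DD,KS}. Equivalently, $\operatorname{Re}(1-\lambda)\ge\zeta|1-\lambda|$ with $\zeta:=\sin(\pi/n)$.
\end{enumerate}

\begin{Proposition}\label{prop:gap}
If $\cH$ is rooted, then, as $k\to\infty$ through the multiples of $L$,
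\[
1-\lambda_2(C_k)=e^{-\Gamma k+O(\log k)} .
\]
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:cost}, the forest weights of $C_k$ satisfy $\varphi_r=e^{-kW_r+O(\log k)}$ for $r=1,2$. By (F1), the eigenvalue one is simple, and the other eigenvalues satisfy
\[
\sum_{\lambda\ne1}\frac1{1-\lambda}=\frac{\varphi_2}{\varphi_1}=e^{\Gamma k+O(\log k)} .
\]
Let $\mu=\min_{\lambda\ne1}|1-\lambda|$. Taking real parts and using (F3) shows that the sum lies between $\zeta/\mu$ and $n/\mu$. Hence $\mu=e^{-\Gamma k+O(\log k)}$. Since $1-\lambda_2(C_k)\le\mu$, it remains to bound $1-\lambda_2(C_k)$ below by a constant times $\mu$.

If $\lambda\ne1$ and $|1-\lambda|\le\zeta$, then (F3) gives
\[
1-|\lambda|^2=2\operatorname{Re}(1-\lambda)-|1-\lambda|^2\ge\zeta|1-\lambda|\ge\zeta\mu .
\]

For the remaining eigenvalues, note that the closed classes of $\cA_1^L$ are aperiodic, so $C_k$ tends to a stochastic matrix $C_\infty$. By Lemma~\ref{lem:cost}(a), $[C_\infty]_{ij}>0$ exactly when $\kappa_{ij}=0$. Thus column $j$ of $C_\infty$ vanishes unless $j$ lies in a closed class, and in that case $\kappa_{jj}=0$. The nonzero eigenvalues of $C_\infty$ are therefore eigenvalues of a stochastic matrix with positive diagonal. By Gershgorin's theorem, none of them except one lies on the unit circle. By continuity, the eigenvalues of $C_k$ with $|1-\lambda|>\zeta$ stay bounded away from the unit circle for large $k$. As $\mu\le2$, the proof is complete.
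\end{proof}

\subsection{Unbounded gaps}

\begin{Proposition}\label{prop:tri}
Let there be two layers.
\begin{enumerate}
\item[(a)] If $\Gamma=0$, consensus is reached under every schedule. Whenever $(a,b]$ contains at least $(n+1)(4n^2+1)$ activations,
\[
d(\Phi(b,a))\le1-\tfrac12\gamma^{(n+1)(8n^2+1)} .
\]
\item[(b)] If $\Gamma<\infty$, consensus is reached under every schedule with
\[
\limsup_{\ell\to\infty}\frac{g_\ell}{\log\ell}<\frac1{(2n+1)\log(1/\gamma)} .
\]
\item[(c)] Let $0<\Gamma<\infty$, and let $g_\ell=L\lceil\beta\log(\ell+\ell_0)/L\rceil$ with $\beta>0$ and an integer $\ell_0\ge1$. If $\beta<1/\Gamma$, consensus is reached for every $\ell_0$. If $\beta>1/\Gamma$, it fails for all sufficiently large $\ell_0$.
\item[(d)] If $\Gamma=\infty$, consensus fails for every period $k\ge n$ divisible by $L$.
\end{enumerate}
In particular, consensus is reached under every schedule if and only if $\cH^{\rm cl}$ is rooted, and this can be tested in polynomial time.
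\end{Proposition}

\begin{proof}
(a) By Lemma~\ref{lem:cost}(b) and (P3), the closed phases induce a rooted subgraph of every $\cH_2(s)$. Put $\nu=2n^2$. For a phase $F$ of $K$, a shortest base walk from $F$ to a given $v\in F^+(t)$ repeats no pair consisting of an agent and a time modulo $p_K$. So it has length less than $n^2$. By Lemma~\ref{lem:basic}(a), a base walk on $[t-\nu,t]$ then leads from any agent of $F(t-\nu)$ to any agent of $F^+(t)$.

For a nonnegative solution $\mathbf y$ of \eqref{eq:dyn} and a closed phase $F$, let $y_F(t)$ be the minimum of $\mathbf y(t)$ on $F(t)$. All neighbors of $F(t)$ in layer 1 lie in $F(t-1)$. Therefore $y_F(t)\ge y_F(t-1)$ if layer 2 is inactive at time $t$, and $y_F(t)\ge\gamma y_F(t-1)$ if it is active.

Call $(a',b']$ a \emph{block} if it contains exactly $2\nu+1$ activations. Its middle activation $s$ satisfies $a'\le s-1-\nu$ and $s+\nu\le b'$. Let $(E,F)$ be a link of $\cH_2(s)$ between closed phases, possibly a loop. Every agent of $F(s+\nu)$ is reached by a walk from $E(s-1-\nu)$, so $y_F(s+\nu)\ge\gamma^{2\nu+1}y_E(s-1-\nu)$. The rest of the block has at most $2\nu$ activations. Hence
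\begin{equation}\label{eq:block}
y_F(b')\ge\xi\,y_E(a'),\qquad\xi:=\gamma^{4\nu+1}.
\end{equation}

Now take $n+1$ consecutive blocks starting at time $a$, and let $\bx(a)\in[0,1]^n$. Let $\cX_r$ be the set of closed phases on which $\bx$ is at least $\xi^r/2$ at the end of block $r$. Define $\cY_r$ in the same way for $\one-\bx$.

For each closed $F$, one of these two solutions is at least $1/2$ at some agent of $F(a)$. It is then at least $\gamma^\nu/2$ on all of $F(a+\nu)$, and at least $\gamma^{3\nu+1}/2\ge\xi/2$ on $F$ at the end of the first block. So $\cX_1\cup\cY_1$ contains all closed phases.

By \eqref{eq:block}, $\cX_{r+1}$ contains $\cX_r$ and its out-neighbors in a rooted graph, and the same holds for $\cY_{r+1}$ with the same graph. As long as neither set contains all closed phases, one of them grows, since otherwise their complements would be disjoint source sets. Hence one of $\cX_n$ and $\cY_n$ contains all closed phases.

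At the end $b'$ of block $n+1$, every agent lies in $F^+(b')$ for some closed $F$. The corresponding solution $\mathbf y$ is therefore at least $\gamma^\nu y_F(b'-\nu)\ge\xi^{n+1}/2$ at that agent. Thus $\osc(\bx(b'))\le1-\xi^{n+1}/2$, which is the stated bound.

(b) Choose $\beta$ strictly between the two sides of the inequality. For large $\ell$, all gaps up to $s_\ell$ are at most $\tau=\lfloor\beta\log\ell\rfloor$. Put $T=T(\tau)=O(\log\ell)$. Since $\cH$ is rooted and $s_\ell\ge\ell$, Lemma~\ref{lem:scr}(b) and \eqref{eq:scr} give
\[
d(\Phi(s_\ell,0))\le\exp\bigl(-\gamma^T\lfloor\ell/T\rfloor\bigr),\qquad
\gamma^T\ge\gamma^{9n^2}\ell^{-\beta(2n+1)\log(1/\gamma)} .
\]
The exponent of $\ell$ is greater than $-1$, so the bound tends to zero.

(c) The gaps are nondecreasing multiples of $L$. The gap $k$ occurs $N_k\le e^{k/\beta}$ times in a row, and $N_k=e^{k/\beta+O(1)}$ for large $k$. Over this stretch, the opinions are multiplied by $C_k^{N_k}$.

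Suppose that $\beta<1/\Gamma$. Let $\pi_k$ be the stationary distribution of $C_k$ and put $D=C_k-\one\pi_k^\top$. Then $D^N=C_k^N-\one\pi_k^\top$, and $D$ has spectral radius $\lambda_2(C_k)$. Write the Schur form of $D$ as a diagonal matrix plus a strictly triangular one. The latter has norm at most $n$, and any product in which it occurs $n$ times vanishes. So for $N\ge n$,
\[
\|D^N\|_2\le n(nN)^n\lambda_2(C_k)^{N-n}.
\]
By Proposition~\ref{prop:gap}, $N_k(1-\lambda_2(C_k))$ grows exponentially in $k$, while $\log N_k=O(k)$. Hence $d(C_k^{N_k})\to0$, and consensus is reached.

Suppose that $\beta>1/\Gamma$. Let $r$ and $r'$ be the roots of a forest of cost $W_2$. Let $h_k(i)$ be the probability that the chain $C_k$, started at $i$, hits $r'$ before $r$. By (F2) and Lemma~\ref{lem:cost}(a), $h_k(i)=e^{-ke_i+O(\log k)}$ for some $e_i\in[0,\infty]$ that does not depend on $k$. The set $U=\{i:e_i>0\}$ contains $r$, and the indicator of its complement satisfies $\one_{\cV\setminus U}\le k^{O(1)}\bh_k$.

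Attaching $r$ to an agent in the tree of $r'$ produces each spanning tree with root $r'$ exactly once. Thus (F2) also gives
\[
\eta_k:=[C_k\bh_k]_r\le e^{-k(W_1-W_2)+O(\log k)}=e^{-\Gamma k+O(\log k)} .
\]
The vector $\bh_k$ is harmonic outside $\{r,r'\}$ and attains its maximum at $r'$. Hence $C_k\bh_k\le\bh_k+\eta_k\one$. Iterating, we obtain for $i\in U$, for some $\varepsilon>0$ and all large $k$,
\[
[C_k^{N_k}\one_{\cV\setminus U}]_i\le k^{O(1)}\bigl(h_k(i)+e^{k/\beta}\eta_k\bigr)\le e^{-\varepsilon k}.
\]
Exchanging $r$ and $r'$ gives a set $U'\ni r'$ with the same property. The two sets are disjoint, because $h_k$ tends to zero on $U$ and to one on $U'$.

Start from $\bx(0)=\one_{\cV\setminus U}$. From the beginning to the end of the stretch with gap $k$, the maximum opinion on $U$ rises by at most $e^{-\varepsilon k}$, and the minimum on $U'$ falls by at most $e^{-\varepsilon k}$. If $\ell_0$ is large, only large $k$ occur, and these errors sum to less than $1/3$. Then $\osc(\bx(t))\ge1/3$ for all $t$.

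(d) This follows from Lemma~\ref{lem:cost}(b) and Proposition~\ref{prop:main}(c).

The final assertion follows from (a), (c), (d) and Lemma~\ref{lem:cost}(b). The graph $\cH^{\rm cl}$ is computed as in Proposition~\ref{prop:hard}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The three types of networks}

Take four agents $r,q,u,v$ with equal-neighbor weights. Layer 1 has self-loops at $r$ and $q$, and the links $(q,u)$, $(u,v)$ and $(v,u)$. The closed phases are those of $r$ and $q$. The class $\{u,v\}$ has period two and spectral radius $2^{-1/2}$. Let $F_u$ and $F_v$ be its phases that occupy $u$ and $v$ at time $0$. All agents are cyclic, and $r$ will be a leader.

First let layer 2 have the links $(r,u)$ and $(u,q)$. The union of the layers is rooted. In $\cH$, however, the only other phase that the leader reaches is $F_u$, so $\Gamma=\infty$. By Proposition~\ref{prop:main}(c), the period-$k$ schedule gives consensus exactly when $k$ is odd.

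Next add $(r,v)$ to layer 2. Now $\cH$ contains the path $r\to F_v\to q$ and is rooted, so every bounded schedule leads to the opinion of the leader. Assumption~\ref{as:tbr} fails, because $\{r\}$ and $\{q\}$ are both source sets of $\tilde{\mathcal G}$. We have $\kappa_{ur}=\kappa_{vr}=0$, $\kappa_{qv}=\frac12\log2$ and $\kappa_{qu}=\kappa_{qr}=\infty$. Hence $\Gamma=\frac12\log2$. The spectral gap is $2^{-k/2+O(\log k)}$ for even $k$, and the critical gaps in Proposition~\ref{prop:tri}(c) are of size $2\log_2\ell$.

Finally add $(r,q)$ to layer 2. Then $\cH^{\rm cl}$ is rooted, $\Gamma=0$, and every schedule gives consensus.

\subsection{Bidirectional interactions}

If layer 1 is bidirectional, all classes are closed and $L\le2$, so $\cH=\cH^{\rm cl}$. Propositions~\ref{prop:main}(c) and~\ref{prop:tri} then show that consensus under the schedule of \cite{TBR} is equivalent to consensus under every schedule, with no restriction on the gaps.

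Even when both layers are bidirectional, a connected and non-bipartite union is not enough. Let layer 1 join $u_i$ and $v_i$ for $i=1,2,3$, and let layer 2 be the triangle on $u_1,u_2,u_3$. The phase that occupies $v_i$ at time $0$ is a source set of $\cH$ by itself. Accordingly, the period-2 schedule returns each $v_i$ to its initial opinion at every even time.

\section{Conclusions}\label{sec:concl}

For two layers, two spanning-tree tests decide how robust consensus is to the schedule. The graph $\cH$ is rooted exactly when all bounded schedules give consensus, and $\cH^{\rm cl}$ is rooted exactly when all schedules do. Between these cases, the exponent $\Gamma$ gives the decay of the spectral gap along periods divisible by $L$. With three or more layers the criterion for bounded schedules remains exact, but testing it is coNP-complete.

Two questions remain open here. We have proved the threshold $1/\Gamma$ only for the regularly growing gaps of Proposition~\ref{prop:tri}(c). For irregular gaps, the constant in Proposition~\ref{prop:tri}(b) is sufficient, but we have not determined the best one. We have also not classified unbounded schedules for three or more layers.

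\end{document}
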